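# A strict degree hierarchy for conic minimax convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether auxiliary variables can lower the degree of a conic minimax convex polynomial program. For every even $d\ge4$ we prove that there is a minimax problem of degree $d$, with a Euclidean ball as index set, whose epigraph is not a projection of any $K$-convex polynomial system of smaller degree. The cone $K$ may be any closed semidefinite representable cone, and the number of auxiliary variables is unrestricted. The same lower bound holds for relaxations that remain exact under all linear perturbations of the objective. The examples are probabilistic and have many variables. They come from convex forms of degree $d$ that are not the composition of a nonnegative convex polynomial of smaller degree with a polynomial mapping. We also show that, outside Hilbert's three cases, neither the cone of nonnegative polynomials nor its dual is a projection of such a system of any degree.

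**Keywords** Conic programming · Convex polynomials · Minimax programs · Extended formulations · Sums of squares

## 1 Introduction

Let $\mathcal U\subset\mathbb R^s$ be a nonempty compact convex set and $K\subset\mathbb R^m$ a closed convex cone. Chuong and Vicente-Pérez [8] introduced the conic minimax convex polynomial program

$$\inf_{x}\Big\{\max_{u\in\mathcal U}f(x,u):\ G(x)\in-K\Big\},\qquad f(x,u)=f_0(x)+\sum_{i=1}^su_if_i(x),\tag{P$_f$}$$

in which $f(\cdot,u)$ is a convex polynomial for each $u\in\mathcal U$ and $G$ is a $K$-convex polynomial mapping. Under regularity conditions, they showed that its value equals that of

$$\sup_{u,\lambda,\mu}\{\mu:\ f(\cdot,u)+\langle\lambda,G\rangle-\mu\in\mathcal P_d,\ u\in\mathcal U,\ \lambda\in K^\oplus\}.\tag{R$_f$}$$

Here $K^\oplus$ is the dual cone, $d$ is an even bound on the degree of the data, and $\mathcal P_d$ is the cone of nonnegative polynomials of degree at most $d$.

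We ask whether the degree is a real feature of this model. In two neighbouring models it is not. If convexity is ignored, auxiliary variables make every polynomial program quadratic. If convexity is strengthened to SOS-convexity, and $\mathcal U$ and $K$ are given by linear matrix inequalities, then under the usual regularity conditions the program reduces to a semidefinite program, whatever its degree [8, 11, 13, 14].

Call a set *semidefinite representable* if it is an affine image of a spectrahedron. Let $\mathcal S_k$ be the class of all affine images of sets

$$\{x\in\mathbb R^N:\ G(x)\in-K\},\tag{1}$$

where $K$ is a closed semidefinite representable convex cone and $G$ is a $K$-convex polynomial mapping of degree at most $k$. Neither $N$ nor the size of $K$ is restricted. The class $\mathcal S_2$ consists of the semidefinite representable sets, and odd degrees add nothing (Sect. 2). We prove that

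$$\mathcal S_2\subsetneq\mathcal S_4\subsetneq\mathcal S_6\subsetneq\cdots,\qquad\qquad\bigcup_k\mathcal S_k\subsetneq\{\text{convex semialgebraic sets}\}.$$

Each step of the chain is witnessed by an unconstrained problem (P$_f$) in which $\mathcal U$ is a Euclidean ball (Theorem 3.4). The last inclusion is witnessed by the cone $\mathcal P_d$ of (R$_f$), whenever it differs from the cone of sums of squares (Theorem 4.4).

The closest earlier result is Scheiderer's theorem [19] that $\mathcal P_d\notin\mathcal S_2$ outside Hilbert's cases. Other sets outside $\mathcal S_2$ were found in [5, 9, 15]. Inside $\mathcal S_2$, Averkov [1] obtained a strict hierarchy by matrix size. On the positive side, Nie [14] represented polynomial matrix inequalities under SOS-concavity, or under strict concavity and compactness. Scheiderer [20] represented compact convex sets with Nash-smooth, positively curved boundary by second-order cones. All these results concern representations by *linear* matrix inequalities. Our lower bounds also exclude nonlinear convex ones, and Theorem 4.4 extends the theorem of [19] from $\mathcal S_2$ to every $\mathcal S_k$.

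The general strategy is Scheiderer's: factor the nonnegative affine functions through a lift, and then magnify at a generic point (see also [9, 10]). We replace sums of squares in that strategy by an invariant that we call the convex degree. The main difficulty is to show that this invariant takes every even value. Blekherman [3] proved that some convex forms close to $\|t\|^d$ are not sums of squares, and Saunderson [18] gave an explicit quartic. In our terms, their forms have convex degree greater than $2$. Theorem 3.2 raises this bound to the largest possible value, $d$.

Section 2 introduces the convex degree and turns it into an obstruction to membership in $\mathcal S_k$. Section 3 constructs the forms and the minimax programs. Section 4 treats matrix inequalities, exact relaxations and the cone $\mathcal P_d$. Section 5 lists what remains open.

## 2 Preliminaries and convex positivity representations

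We use Euclidean norms on vectors and tensors, and write $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $S^p_+$ and $\mathcal L_m$ denote the positive semidefinite cone and the second-order cone, and $F^*$ is the conjugate of $F$. A mapping $G$ is *$K$-convex* if $\langle\lambda,G\rangle$ is convex for every $\lambda\in K^\oplus$. Equivalently,

$$(1-\theta)G(x)+\theta G(x')-G((1-\theta)x+\theta x')\in K\quad\text{for all }x,x'\text{ and }\theta\in[0,1].$$

Standard facts on semialgebraic mappings can be found in [4].

A convex polynomial cannot have odd degree greater than one. Hence, if $G$ has degree $2j+1\ge3$, its top homogeneous part takes values in $K\cap-K$ and can be deleted. This gives $\mathcal S_{2j+1}=\mathcal S_{2j}$. If $G(x)=A(x)+\Phi(xx^\top)$ with $A$ affine and $\Phi$ linear, then $K$-convexity says that $\Phi(S^N_+)\subset K$. The set (1) is then the projection of $\{(x,X):X\succeq xx^\top,\ A(x)+\Phi(X)\in-K\}$. So $\mathcal S_2$ is the class of semidefinite representable sets.

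**Definition 2.1 (Convex degree)** For a polynomial $g$, let $\operatorname{cdeg}g$ be the least $k$ such that $g=P\circ\psi$, where $\psi$ is a polynomial mapping into some $\mathbb R^N$ and $P$ is a nonnegative convex polynomial on $\mathbb R^N$ of degree at most $k$. If there is no such $k$, put $\operatorname{cdeg}g=\infty$.

Thus $\operatorname{cdeg}g\le2$ exactly when $g$ is a sum of squares. We shall repeatedly use the following estimate, whose constant does not depend on the number of variables.

**Lemma 2.1** *Let $P$ be a nonnegative convex polynomial of degree at most $k$ with $P(0)=0$. For any vectors $z_1,\dots,z_r$, every coefficient of the polynomial $\theta\mapsto P(\sum_j\theta_jz_j)$ has absolute value at most $C\max_jP(z_j)$, where $C$ depends only on $k$ and $r$.*

*Proof* On the simplex $\{\theta\ge0,\ \sum_j\theta_j\le1\}$, this polynomial lies between $0$ and $\max_jP(z_j)$. All norms on the polynomials of degree at most $k$ in $r$ variables are equivalent. □

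The next result describes the affine functions that are nonnegative on a set in $\mathcal S_k$. It needs no constraint qualification.

**Proposition 2.2 (Convex positivity representation)** *Let $k\ge2$ and $\emptyset\ne S\in\mathcal S_k$. There is a semialgebraic mapping $\chi$ on $S$ with the following property. For each affine function $\ell\ge0$ on $S$, there is a nonnegative convex polynomial $p_\ell$ of degree at most $k$ such that $\ell=p_\ell\circ\chi$ on $S$.*

*Proof* Write $S=\pi(\mathcal F)$, with $\pi$ affine and $\mathcal F$ as in (1). We first apply facial reduction (cf. [6]). After restricting $G$ to the affine hull of $\mathcal F$, we can choose $x_0\in\operatorname{int}\mathcal F$. Let $E$ be the face of $K$ that contains $-G(x_0)$ in its relative interior.

For $x\in\mathcal F$, write $x_0=(1-\theta)x+\theta x'$ with $x'\in\mathcal F$ and $0<\theta<1$. Then

$$-G(x_0)\in(1-\theta)(-G(x))+\theta(-G(x'))+K,$$

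so $-G(x)\in E$. Since $\mathcal F$ has interior and $G$ is polynomial, all values of $G$ lie in $\operatorname{span}E$. Hence $G$ is convex with respect to $E=K\cap\operatorname{span}E$, which is again semidefinite representable. Replacing $K$ by $E$ inside its span, we may assume that $G(x_0)\in-\operatorname{int}K$.

Write $K=\{\rho(y):A(y)\succeq0\}$ with $\rho$ and $A$ affine. We may take the inequality $A(y)\succeq0$ to be strictly feasible [16]. For $a\in S$, choose $(x,y)$ semialgebraically so that

$$\pi(x)=a,\qquad \rho(y)=-G(x),\qquad A(y)\succeq0,$$

and set $\chi(a)=(x,A(y)^{1/2})$.

Let $\ell\ge0$ on $S$. Lagrange duality [8, Theorem 3.3] gives $\lambda\in K^\oplus$ such that the convex polynomial $p_0=\ell\circ\pi+\langle\lambda,G\rangle$ is nonnegative everywhere. Semidefinite duality gives $B\succeq0$ and $c\ge0$ with $\langle\lambda,\rho(y)\rangle=\operatorname{Tr}(BA(y))+c$ for all $y$. The polynomial

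$$p_\ell(x,Z)=p_0(x)+\operatorname{Tr}(Z^\top BZ)+c$$

has the required properties. □

We also need a standard form of Puiseux's theorem with parameters.

**Lemma 2.3** *Let $O$ be a nonempty open semialgebraic set and $\zeta:(0,\tau_0)\times O\to\mathbb R^N$ a semialgebraic mapping. There are $t\in O$, positive integers $r,b$, and a mapping $\Xi$ analytic near $(0,t)$ such that $\sigma^b\zeta(\sigma^r,t')=\Xi(\sigma,t')$ for all $(\sigma,t')$ near $(0,t)$ with $\sigma>0$.*

*Proof* Each coordinate satisfies an equation $R_i(\tau,t',\zeta_i)=0$, where $R_i$ is a nonzero squarefree polynomial. Also, $\zeta$ is continuous off the zero set of some nonzero polynomial. Multiply this polynomial by the leading coefficients and the discriminants of the $R_i$ in their last variable. Write the product as $\tau^jH(\tau,t')$ with $H(0,\cdot)\not\equiv0$, and choose $t\in O$ with $H(0,t)\ne0$.

Over the product of a small punctured complex disc in $\tau$ and a small polydisc about $t$, the roots of each $R_i$ form an unramified covering. They become single-valued after a substitution $\tau=\sigma^r$. They are $O(|\tau|^{-j})$, so after multiplication by a power $\sigma^b$ they extend holomorphically across $\sigma=0$. On the connected real region $\sigma>0$, the continuous function $\zeta_i$ coincides with one of these roots. □

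**Theorem 2.4 (Convex degree obstruction)** *Let $k\ge2$ and $S\in\mathcal S_k$. Let $O$ be a nonempty open semialgebraic set, $\varphi:(0,\tau_0)\times O\to S$ a semialgebraic mapping, and $g$ a polynomial on $\mathbb R^n$. Suppose that for every $t\in O$ there are affine functions $\ell_\tau\ge0$ on $S$, and a mapping $\gamma$ analytic near $(0,0)\in\mathbb R\times\mathbb R^n$ with $\gamma(0,0)=t$, such that*

$$\lim_{\tau\downarrow0}\ \ell_\tau\big(\varphi(\tau,\gamma(\tau,\tau v))\big)=g(v)\qquad\text{for all }v\in\mathbb R^n.\tag{2}$$

*Then $\operatorname{cdeg}g\le k$.*

*Proof* Take $\chi$ from Proposition 2.2 and apply Lemma 2.3 to $\chi\circ\varphi$. For the resulting point $t$, take $\gamma$ and $\ell_\tau$ as in the hypothesis, and put

$$\xi(\sigma,v)=\Xi\big(\sigma,\gamma(\sigma^r,\sigma^rv)\big),\qquad p_\sigma(z)=p_{\ell_{\sigma^r}}(\sigma^{-b}z).$$

For each $v$, the vector $\xi(\cdot,v)$ is a convergent power series in $\sigma$, and its coefficients are polynomials in $v$. Each $p_\sigma$ is nonnegative and convex of degree at most $k$. By (2), $p_\sigma(\xi(\sigma,v))\to g(v)$ as $\sigma\downarrow0$.

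We now choose coordinates in which the $p_\sigma$ have a limit. Let $m+1$ be the dimension of the span of the vectors $(1,\xi(\cdot,v))$, $v\in\mathbb R^n$, over the field of convergent Laurent series. Fix $m+1$ coordinates onto which this span projects injectively. Let $D(v_0,\dots,v_m)$ be the determinant formed from these coordinates of the vectors $(1,\xi(\cdot,v_i))$. It is a power series in $\sigma$. Choose $v_0,\dots,v_m$ so that its order of vanishing $o$ is as small as possible.

By Cramer's rule,

$$\xi(\sigma,v)=\sum_{i=0}^m\eta_i(\sigma,v)\,\xi(\sigma,v_i),\qquad\sum_{i=0}^m\eta_i(\sigma,v)=1,$$

where $\eta_i=D(v_0,\dots,v_{i-1},v,v_{i+1},\dots,v_m)/D(v_0,\dots,v_m)$. Since $o$ is minimal, $\eta_i$ has no pole at $\sigma=0$. Its value $\psi_i(v)=\eta_i(0,v)$ is the quotient of the two coefficients of $\sigma^o$, so it is a polynomial in $v$.

For $a\in\mathbb R^m$, define

$$P_\sigma(a)=p_\sigma\Big(\xi(\sigma,v_0)+\sum_{i=1}^ma_i\big(\xi(\sigma,v_i)-\xi(\sigma,v_0)\big)\Big).$$

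The values of $P_\sigma$ at the vertices of the simplex $\{a\ge0,\ \sum_i a_i\le1\}$ converge to $g(v_0),\dots,g(v_m)$. Being nonnegative and convex, the $P_\sigma$ are uniformly bounded on this simplex for small $\sigma$. Along a sequence $\sigma\downarrow0$, their coefficients therefore converge to those of a nonnegative convex polynomial $P$ of degree at most $k$. Passing to the limit in

$$P_\sigma(\eta_1(\sigma,v),\dots,\eta_m(\sigma,v))=p_\sigma(\xi(\sigma,v))$$

gives $g=P(\psi_1,\dots,\psi_m)$. □

## 3 The degree hierarchy for conic minimax convex polynomial programs

We first find convex forms whose convex degree equals their degree. We then build minimax programs in which these forms appear as the limit (2).

### 3.1 Convex forms of maximal convex degree

Fix an even $d\ge4$. In this subsection, $C$ denotes positive constants that depend only on $d$.

We use $d$ blocks of variables, $t=(t^1,\dots,t^d)\in(\mathbb R^\nu)^d$. For nonempty $I\subset\{1,\dots,d\}$, put $H_I=\bigotimes_{j\in I}\mathbb R^\nu$ and $t^I=\bigotimes_{j\in I}t^j$. A tensor $T\in(\mathbb R^\nu)^{\otimes d}$ defines the form $T(t)=\langle T,t^1\otimes\cdots\otimes t^d\rangle$. For a form $q$ of degree $d$, let $[q]$ be the tensor of its coefficients at the monomials $t^1_{i_1}\cdots t^d_{i_d}$.

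Call a partition $\mathcal I=(I_1,\dots,I_r)$ of $\{1,\dots,d\}$ *admissible* if $r\ge2$ and every part has at least two elements. We fix one ordering of each partition. Let $Z_j\in H_{I_j}$ be independent standard Gaussian vectors. Contracting $T$ with $Z_1,\dots,Z_{r-2}$ gives a random linear map $A_{\mathcal I}:H_{I_{r-1}}\to H_{I_r}$. Define

$$\kappa(T)^2=\sum_{\mathcal I\text{ admissible}}\mathbb E\|A_{\mathcal I}\|_{\rm op}^2.$$

**Proposition 3.1 (Correlation bound)** *Let $q$ be a form of degree $d$ with $q(t)\le2\|t\|^d$ and $\operatorname{cdeg}q<d$. Then, for every tensor $T$,*

$$\langle T,[q]\rangle\le C\nu^{d/2}\kappa(T).$$

*Proof* *Step 1: a normal form.* Write $q=P\circ\psi$, with $P$ nonnegative, convex and of degree less than $d$. Absorbing an affine mapping into $P$, we may assume that $\psi(t)$ lists all monomials $t^\alpha$ with $1\le|\alpha|\le e$, for some $e\ge d$. Then $P(0)=0$, so $P$ has no constant or linear terms.

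For $\varepsilon>0$, put $P_\varepsilon(z)=\varepsilon^{-d}P((\varepsilon^{|\alpha|}z_\alpha)_\alpha)$. Since $P_\varepsilon\circ\psi=q$, we have $0\le P_\varepsilon\le2$ on the convex hull of $\{\psi(t):\|t\|\le1\}$. This set has nonempty interior, so the coefficients of $P_\varepsilon$ are bounded uniformly over all $\varepsilon>0$. It follows that every monomial of $P$ has weighted degree $d$, where $z_\alpha$ has weight $|\alpha|$. In particular, we may take $e=d$.

On the coordinate subspace of weight one, $P$ is homogeneous of degree $d$. As $\deg P<d$, it vanishes there. A finite convex function that is constant on a subspace is invariant under translations along it [17, Sect. 8]. Hence $P$ does not involve the coordinates of weight one.

We regard $H_I$ as the coordinate subspace belonging to the entries of $t^I$. On this subspace, $P$ is either zero or a form of degree $d/|I|$.

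*Step 2: Gaussian moments.* We claim that a standard Gaussian vector $Z\in H_I$ satisfies

$$\mathbb E\,P(Z)^2\le C\nu^d.\tag{3}$$

Let $t$ have entries $\pm1$. The vector $t^I$ is the coefficient of $\prod_{j\in I}\theta_j$ in $\psi(\theta_1t^1,\dots,\theta_dt^d)$. By interpolation, it is a linear combination of the values of this mapping on the grid $\theta\in\{0,\dots,d\}^d$, with weights depending only on $d$ and $I$. At each of these values, $P$ equals $q(\theta_1t^1,\dots,\theta_dt^d)\le C\nu^{d/2}$. Lemma 2.1 gives

$$P(t^I)\le C\nu^{d/2}.\tag{4}$$

Suppose that $P$ is a nonzero form of degree $m$ on $H_I$. Let $\Pi$ be the symmetric $2m$-linear form of $P^2$ on $H_I$. Let $X_1,\dots,X_m$ be independent copies of $t^I$, where $t$ has independent uniform signs. Since $\mathbb EX_iX_i^\top$ is the identity, Wick's formula yields

$$\mathbb E\,P(Z)^2=(2m-1)!!\;\mathbb E\,\Pi(X_1,X_1,\dots,X_m,X_m).$$

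The term inside the last expectation is a fixed multiple of the coefficient of $\theta_1^2\cdots\theta_m^2$ in $P(\sum_i\theta_iX_i)^2$. The polynomial $P^2$ is convex, so Lemma 2.1 and (4) prove (3).

*Step 3: the multilinear part.* For a partition $\mathcal I$, let $M_{\mathcal I}$ be the sum of those terms of $P$ that are products of one coordinate from each of $H_{I_1},\dots,H_{I_r}$. We view it both as an $r$-linear form and as a tensor. Only such terms contribute to $[q]$. By Step 1 only admissible partitions occur, so

$$[q]=\sum_{\mathcal I\text{ admissible}}M_{\mathcal I}.$$

For $z_j\in H_{I_j}$, the number $M_{\mathcal I}(z_1,\dots,z_r)$ is the coefficient of $\theta_1\cdots\theta_r$ in $P(\sum_j\theta_jz_j)$. By Lemma 2.1, its absolute value is at most $C\sum_jP(z_j)$.

Write $A_{\mathcal I}=\|A_{\mathcal I}\|_{\rm op}A'$ with $\|A'\|_{\rm op}\le1$. Then

$$\begin{aligned}\langle T,M_{\mathcal I}\rangle&=\mathbb E\,M_{\mathcal I}(Z_1,\dots,Z_{r-1},A_{\mathcal I}Z_{r-1})\\&\le C\,\mathbb E\Big[\|A_{\mathcal I}\|_{\rm op}\Big(\sum_{j<r}P(Z_j)+P(A'Z_{r-1})\Big)\Big].\end{aligned}$$

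Conditionally on $Z_1,\dots,Z_{r-2}$, the vector $A'Z_{r-1}+(\mathrm{Id}-A'A'^\top)^{1/2}Z_r$ is standard Gaussian. Jensen's inequality therefore gives $\mathbb EP(A'Z_{r-1})^2\le\mathbb EP(Z_r)^2$. By Cauchy–Schwarz and (3),

$$\langle T,M_{\mathcal I}\rangle\le C\nu^{d/2}\big(\mathbb E\|A_{\mathcal I}\|_{\rm op}^2\big)^{1/2}.$$

Summing over $\mathcal I$ completes the proof. □

**Theorem 3.2 (Forms of maximal convex degree)** *For every even $d\ge4$, there are $n$ and a form $q$ of degree $d$ on $\mathbb R^n$ such that*

$$\nabla^2q(t)\succeq\|t\|^{d-2}\,\mathrm{Id}\ \text{ for all }t,\qquad\text{and}\qquad\operatorname{cdeg}q=d.$$

*Proof* Let $T$ have independent standard Gaussian entries. Let $\|T\|_\vee$ be the maximum of $T(t)$ over unit vectors $t^1,\dots,t^d$.

The unit sphere of $\mathbb R^\nu$ has a $1/(2d)$-net with at most $(1+4d)^\nu$ points. By multilinearity, $\|T\|_\vee$ is at most twice the maximum of $T$ over $d$-tuples from this net. Each of these values is a standard Gaussian variable, so $\mathbb E\|T\|_\vee\le C\sqrt\nu$.

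Given $Z_1,\dots,Z_{r-2}$, the entries of $A_{\mathcal I}$ are independent centred Gaussians of variance $\prod_{j\le r-2}\|Z_j\|^2$. The expected squared operator norm of an $a\times b$ standard Gaussian matrix is $O(a+b)$ [21, Theorem 4.4.5]. Averaging over both $T$ and the $Z_j$, we obtain

$$\mathbb E\|A_{\mathcal I}\|_{\rm op}^2\le C\nu^{d-|I_{r-1}|-|I_r|}\big(\nu^{|I_{r-1}|}+\nu^{|I_r|}\big)\le C\nu^{d-2}.$$

The last step uses that the parts have at least two elements.

Finally, $\|T\|^2\ge\nu^d/2$ with probability tending to one. By Markov's inequality, for every large $\nu$ there is a tensor $T$ with

$$\|T\|^2\ge\nu^d/2,\qquad\|T\|_\vee\le C\nu^{1/2},\qquad\kappa(T)\le C\nu^{(d-2)/2}.$$

Put $n=d\nu$ and

$$q(t)=\|t\|^d+\frac{T(t)}{d\,\|T\|_\vee}.$$

The Hessian of the first term is at least $d\|t\|^{d-2}\mathrm{Id}$. That of the second has operator norm at most $(d-1)\|t\|^{d-2}$. This proves the Hessian bound. Also $0\le q(t)\le2\|t\|^d$, and $\operatorname{cdeg}q\le d$ because $q$ is convex.

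All exponents in $\|t\|^d$ are even, so $[q]=T/(d\|T\|_\vee)$. Hence $\langle T,[q]\rangle\ge\nu^{d-1/2}/C$. If $\operatorname{cdeg}q<d$, Proposition 3.1 gives $\langle T,[q]\rangle\le C\nu^{d-1}$. These two bounds are incompatible for large $\nu$. □

### 3.2 Minimax programs over a Euclidean ball

The model (P$_f$) requires affine dependence on $u$. The following lemma lets us imitate polynomial dependence when $u$ lies on a sphere.

**Lemma 3.3** *Let $B(u)$ be a polynomial matrix. There are a polynomial matrix $N(u)$ and a quadratic form $R(z,W,u)$ in $(z,W)$, with coefficients affine in $u$, such that for $\|u\|=1$ and all $z,W$,*

$$R(z,W,u)\ge\|B(u)z\|^2,\qquad R(z,N(u)z,u)=2\|B(u)z\|^2.$$

*Proof* Write $B(u)z=\sum_{j=0}^DB_j(z\otimes u^{\otimes j})$ with constant linear maps $B_j$. Put $W_0=z$, $W=(W_1,\dots,W_D)$ and $N(u)z=(z\otimes u^{\otimes j})_{j=1}^D$. Define

$$R=2\Big\|\sum_{j=0}^DB_jW_j\Big\|^2+c\sum_{j=1}^D\Big(\|W_j\|^2-2\langle W_j,W_{j-1}\otimes u\rangle+\|W_{j-1}\|^2\Big).$$

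For $\|u\|=1$, the $j$th bracket equals $\|W_j-W_{j-1}\otimes u\|^2$. This gives the identity. Since

$$\|W_j-z\otimes u^{\otimes j}\|\le\sum_{i=1}^j\|W_i-W_{i-1}\otimes u\|,$$

the inequality holds once $c$ is large enough. □

To avoid assumptions of attainment, we say that a set $S$ *describes* an extended-real-valued function $\Phi$ if

$$\{(X,r):r>\Phi(X)\}\subset S\subset\operatorname{epi}\Phi.$$

**Theorem 3.4 (Strict degree hierarchy)** *For every even $d\ge4$, there are $s$ and polynomials $f_0,\dots,f_s$ of degree at most $d$ such that $f(\cdot,u)=f_0+\sum_iu_if_i$ is convex for all $\|u\|\le1$, and the function*

$$F=\max_{\|u\|\le1}f(\cdot,u)=f_0+\|(f_1,\dots,f_s)\|$$

*has the following properties.*

*(i) $\operatorname{epi}F=\{G\in-\mathcal L_{s+1}\}$ for an $\mathcal L_{s+1}$-convex polynomial mapping $G$ of degree $d$. In particular, $\operatorname{epi}F\in\mathcal S_d$.*

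*(ii) No set in $\mathcal S_{d-1}$ describes $F$.*

*(iii) No set in $\mathcal S_{d-1}$ describes $F^*$.*

*Proof* *Step 1: the convex family.* Take $q$ from Theorem 3.2 and expand

$$q(x-y)=q(x)+\sum_{1\le|\alpha|\le d}y^\alpha q_\alpha(x),\qquad\deg q_\alpha\le d-1.$$

Let $u\in\mathbb R^s$ have the coordinates $u_\alpha$, $1\le|\alpha|\le d$, and three more coordinates $\theta,\varepsilon,\beta$. Write $y$ for the vector of the $u_\alpha$ with $|\alpha|=1$, and put

$$e(u)=\big((u_\alpha-y^\alpha)_\alpha,\ \varepsilon-\theta^2\big),\qquad\delta=\|e(u)\|,\qquad\tilde q(x,u)=q(x)+\sum_\alpha u_\alpha q_\alpha(x).$$

Let $\|u\|=1$, and let $\bar\delta$ be the maximum of $\delta$ on the unit sphere. Since $\tilde q(x,u)=q(x-y)+\sum_\alpha(u_\alpha-y^\alpha)q_\alpha(x)$ and $\|y\|\le1$, there is a constant $C_1$ such that

$$\nabla_x^2\tilde q(x,u)\succeq\big(\|x-y\|^{d-2}-C_1\delta\,(1+\|x-y\|)^{d-3}\big)\,\mathrm{Id}.$$

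The bracket is nonnegative once $\|x-y\|$ exceeds a bound independent of $u$. Below that bound it is at least $-M\delta$, for a constant $M>0$. Therefore

$$\tilde q(\cdot,u)+M\delta\|\cdot\|^2\ \text{ is convex.}\tag{5}$$

For $z=(x,x')\in\mathbb R^n\times\mathbb R^n$, put $B(u)z=(x-\varepsilon x',\ e(u)\otimes x')$. We claim that

$$(\delta-\varepsilon)\|x\|^2\le4\bar\delta\,\|B(u)z\|^2.\tag{6}$$

This is clear if $\delta\le\varepsilon$. Otherwise $|\varepsilon|\le\delta$, because $\varepsilon\ge\varepsilon-\theta^2\ge-\delta$. In that case

$$\|x\|^2\le2\|x-\varepsilon x'\|^2+2\delta^2\|x'\|^2=2\|B(u)z\|^2,$$

and (6) follows from $\delta-\varepsilon\le2\bar\delta$.

Apply Lemma 3.3 to $B$. Write $w=(x',W)\in\mathbb R^m$, and regard $R$ as a quadratic form in $(x,w)$. Define

$$h(x,w,u)=\tilde q(x,u)+M\varepsilon\|x\|^2+4M\bar\delta\,R(x,w,u).$$

This function is affine in $u$, say $h=h_0+\sum_iu_ih_i$. For $\|u\|=1$, inequality (6) shows that it is the sum of the function in (5) and a nonnegative quadratic form. Hence $h(\cdot,\cdot,u)$ is convex for $u$ on the sphere, and so for $u$ in the ball.

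With the variables $X=(x,w,b)$, where $b\in\mathbb R^s$, set

$$f(X,u)=h(x,w,u)-\langle b,u\rangle.$$

Since $\mathcal L_{s+1}$ is self-dual, the mapping $G(X,r)=(f_0(X)-r,f_1(X),\dots,f_s(X))$ satisfies (i).

*Step 2: affine minorants of $F$.* Choose a small open ball $Y$ about $0\in\mathbb R^n$ and a small $\tau_0>0$. For $y\in Y$ and $|\tau|<\tau_0$, let $u(y,\tau)$ be the unit vector with

$$u_\alpha=y^\alpha,\qquad\theta=\tau^d,\qquad\varepsilon=\tau^{2d},\qquad\beta>0.$$

It is analytic and semialgebraic in $(y,\tau)$, and $e(u(y,\tau))=0$. Define a linear map $A(y,\tau):\mathbb R^n\to\mathbb R^m$, also analytic in $(y,\tau)$, by

$$A(y,\tau)v=\big(v,\ N(u(y,\tau))(\tau^{2d}v,v)\big).$$

For $\tau>0$, the vector $(v,\tau^{-2d}v)$ lies in the kernel of $B(u(y,\tau))$. By Lemma 3.3,

$$R\big(v,\ \tau^{-2d}A(y,\tau)v,\ u(y,\tau)\big)=0.\tag{7}$$

For $0<\tau<\tau_0$ and $(y,\omega)\in O:=Y\times\mathbb R^m$, consider the nonnegative function

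$$\Delta_{\tau,y,\omega}(x,w)=q(x-y)+M\tau^{2d}\|x-y\|^2+4M\bar\delta\,R\big(x-y,\ w-\tau^{-2d}\omega,\ u(y,\tau)\big).$$

Translating a quadratic form changes it by an affine function. Hence

$$L_{\tau,y,\omega}=f(\cdot,u(y,\tau))-\Delta_{\tau,y,\omega}$$

is an affine function of $X$, and $L_{\tau,y,\omega}\le F$.

For $(x,\omega')\in O$, put

$$X_\tau(x,\omega')=\big(x,\,w,\,h_1(x,w),\dots,h_s(x,w)\big),\qquad w=\tau^{-2d}\omega'.$$

At this point $f(X,u)$ does not depend on $u$, so $F-L_{\tau,y,\omega}=\Delta_{\tau,y,\omega}$ there. By (7), whenever $x-y=\tau v$ and $\omega'-\omega=\tau A(y,\tau)v$, we have

$$\tau^{-d}\,(F-L_{\tau,y,\omega})\big(X_\tau(x,\omega')\big)=q(v)+M\tau^{d+2}\|v\|^2.\tag{8}$$

*Step 3: proof of (ii).* Suppose that $S\in\mathcal S_{d-1}$ describes $F$. Define

$$\varphi(\tau,x,\omega')=(X,\ F(X)+\tau^{d+1})\in S,\qquad X=X_\tau(x,\omega').$$

Given $t=(y,\omega)\in O$, take

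$$\gamma(\tau,v)=(y+v,\ \omega+A(y,\tau)v),\qquad\ell_\tau(X,r)=\tau^{-d}\big(r-L_{\tau,y,\omega}(X)\big).$$

Then $\ell_\tau\ge0$ on $S$. By (8), condition (2) holds with $g=q$. Theorem 2.4 gives $\operatorname{cdeg}q\le d-1$, a contradiction.

*Step 4: proof of (iii).* Suppose that $S\in\mathcal S_{d-1}$ describes $F^*$. Write $L_{\tau,y,\omega}=\langle c,\cdot\rangle-r$. Then $r\ge F^*(c)$, and

$$\varphi(\tau,y,\omega)=(c,\ r+\tau^{d+1})$$

is a semialgebraic mapping into $S$. Given $t=(x,\omega')\in O$, put $X=X_\tau(x,\omega')$ and take

$$\gamma(\tau,v)=(x-v,\ \omega'-A(x-v,\tau)v),\qquad\ell_\tau(c,r)=\tau^{-d}\big(r-\langle c,X\rangle+F(X)\big).$$

Fenchel's inequality gives $\ell_\tau\ge0$ on $S$. Again (8) yields (2) with $g=q$, and we reach the same contradiction. □

## 4 Extensions and applications of the degree hierarchy

### 4.1 Polynomial matrix inequalities and stable exact relaxations

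The hierarchy remains strict if only positive semidefinite cones are used.

**Corollary 4.1 (Matrix inequalities)** *For every even $d\ge4$, there are $p$ and an $S^p_+$-convex polynomial matrix $\widehat G$ of degree $d$ such that the set $\{\widehat G\preceq0\}$ is not an affine image of the solution set of any matrix-convex polynomial inequality of smaller degree, of any size.*

*Proof* The linear map

$$\Lambda(a_0,a)=\begin{pmatrix}a_0&a^\top\\a&a_0\mathrm{Id}\end{pmatrix}$$

satisfies $\Lambda^{-1}(S^{s+1}_+)=\mathcal L_{s+1}$. With $G$ from Theorem 3.4(i), the matrix $\widehat G=\Lambda\circ G$ is $S^{s+1}_+$-convex and defines $\operatorname{epi}F$. Now apply Theorem 3.4(ii). □

A relaxation is called *stable* in [8] if it stays exact when the objective is perturbed by affine functions. For $F$ from Theorem 3.4, let

$$\vartheta(c)=\inf_X\{F(X)-\langle c,X\rangle\}.$$

Whenever this value is finite, [8, Theorem 3.3] gives

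$$\vartheta(c)=\max\{\mu:\ f(\cdot,u)-\langle c,\cdot\rangle-\mu\in\mathcal P_d,\ \|u\|\le1\}.$$

No conic convex polynomial system of lower degree can replace this description.

**Corollary 4.2 (Stable exact relaxations)** *There is no closed semidefinite representable convex cone $K$ and polynomial mapping $H(c,\mu,\xi)$, jointly $K$-convex and of degree less than $d$, such that*

$$\vartheta(c)=\sup_{\mu,\xi}\{\mu:\ H(c,\mu,\xi)\in-K\}\qquad\text{for all }c.$$

*Proof* Otherwise the set $\{(c,r):\exists\,\mu,\xi\text{ with }H(c,\mu,\xi)\in-K,\ r+\mu\ge0\}$ would belong to $\mathcal S_{d-1}$ and describe $-\vartheta=F^*$. This contradicts Theorem 3.4(iii). □

**Remark 4.1** Theorem 3.4(ii), (iii) and Corollary 4.2 remain true if the competing system may use any closed convex cone $K\in\mathcal S_{d-1}$. In the proof of Proposition 2.2, the face $E=K\cap\operatorname{span}E$ then lies in $\mathcal S_{d-1}$. One applies that proposition to $E$ in place of semidefinite duality, and the rest is unchanged.

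### 4.2 The cone of nonnegative polynomials

We now show that some convex semialgebraic sets lie above the whole hierarchy.

**Proposition 4.3 (Infinite convex degree)** *If $g$ spans an extreme ray of $\mathcal P_d$ and is not a square, then $\operatorname{cdeg}g=\infty$.*

*Proof* Suppose that $g=P\circ\psi$ with $P$ a nonnegative convex polynomial. After restricting $P$, we may assume that the image of $\psi$ affinely spans the domain of $P$.

We claim that $g\ge\rho^2$ for some nonzero polynomial $\rho$. This is clear if $\inf P>0$. Otherwise the infimum $0$ is attained [2, Theorem 3], and after a translation $P(0)=0$. The lowest homogeneous part of $P$,

$$P_m(z)=\lim_{\theta\downarrow0}\theta^{-m}P(\theta z),$$

is a nonzero nonnegative convex form. So $m$ is even and $P_m^{1/m}$ is a nonzero seminorm. Hence $P_m\ge\lambda^m$ for some nonzero linear function $\lambda$. Lemma 2.1 gives $P_m\le CP$. Thus $g\ge C^{-1}(\lambda\circ\psi)^m$, and $\lambda\circ\psi\ne0$ by the spanning assumption. This proves the claim.

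The inequality $\rho^2\le g$ forces $\deg\rho^2\le d$. So $g=\rho^2+(g-\rho^2)$ is a decomposition in $\mathcal P_d$. By extremality $g$ is a square, a contradiction. □

**Theorem 4.4 (Hilbert's cases)** *Let $d\ge2$ be even, and consider $\mathcal P_d$ in $n\ge1$ variables. The following statements are equivalent:*

*(i) $\mathcal P_d\in\mathcal S_k$ for some $k$.*

*(ii) $\mathcal P_d^\oplus\in\mathcal S_k$ for some $k$.*

*(iii) $n=1$, or $d=2$, or $(n,d)=(2,4)$.*

*Proof* By Hilbert's theorem [12], statement (iii) holds exactly when $\mathcal P_d$ is the cone of sums of squares. In that case $\mathcal P_d$ and its dual belong to $\mathcal S_2$.

Suppose that (iii) fails. The closed pointed cone $\mathcal P_d$ is generated by its extreme rays, so one of them is spanned by a polynomial $g$ that is not a square. By Proposition 4.3, $\operatorname{cdeg}g=\infty$.

We apply Theorem 2.4 with $O=\mathbb R^n$ and $\gamma(\tau,v)=t+v$. For $S=\mathcal P_d$, let $\varphi(\tau,y)$ be the polynomial $g((y-\cdot)/\tau)$, and let $\ell_\tau$ be evaluation at $t$. For $S=\mathcal P_d^\oplus$, let $\varphi(\tau,y)$ be evaluation at $y$, and let $\ell_\tau$ be the pairing with $g((\cdot-t)/\tau)$. In both cases the expression in (2) equals $g(v)$ for every $\tau$. So neither cone belongs to any $\mathcal S_k$. □

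The same argument gives an explicit compact example.

**Example 4.1** Let

$$S=\operatorname{conv}\{(y^\alpha)_{1\le|\alpha|\le6}:\ y\in[-1,1]^2\}\subset\mathbb R^{27}.$$

The Choi–Lam polynomial $g(v)=v_1^4v_2^2+v_2^4+v_1^2-3v_1^2v_2^2$ spans an extreme ray of $\mathcal P_6$ and is not a square [7]. Each polynomial $g((\cdot-t)/\tau)$ defines an affine function $\ell_\tau\ge0$ on $S$. With $O=(-1,1)^2$, $\varphi(\tau,y)=(y^\alpha)_\alpha$ and $\gamma(\tau,v)=t+v$, Theorem 2.4 and Proposition 4.3 show that $S$ belongs to no $\mathcal S_k$.

## 5 Concluding remarks

Over semidefinite representable cones, each even degree gives conic convex polynomial programs new expressive power, already for minimax problems over a ball. Outside Hilbert's cases, no degree suffices to express the cone $\mathcal P_d$ used in their relaxations. These statements concern exact descriptions of sets and value functions. They do not address approximation, or the cost of solving a single instance.

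Three questions remain open here. The forms in Theorem 3.2 are random, and we do not know explicit examples for all $d$, or how few variables suffice. The proof of Theorem 3.4 uses an unbounded part of $\operatorname{epi}F$, so it does not show that a bounded part of this set already needs degree $d$. Finally, we do not know whether $\operatorname{epi}F^*\in\mathcal S_d$, or more generally whether $\mathcal S_d$ is closed under polarity, as $\mathcal S_2$ is.
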